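\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\jt}{\langle t\rangle}

\begin{document}

\title[Critical NLS: Interpolation and impulse control]{Interpolation and impulse control for the Schr\"odinger equation in $\R^3$: Large data in the critical case}
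\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the unforced energy-critical Schr\"odinger equation in $\R^3$, focusing or defocusing. First, we prove that its global scattering solutions take arbitrary $H^1$ values on a given ball at any finite set of times. Consequently, two impulses supported outside the ball steer any $H^1$ state to any other, in any positive time. Second, every $H^1$ datum, even one that blows up, becomes a global scattering datum after the addition of a test function which is arbitrarily small in the uniform norm and is supported arbitrarily far away. We obtain no bound on the $H^1$ size of these modifications. The proofs use weak beams which disperse separately and whose resonant interaction, where they cross, acts as an interior force.
\end{abstract}

\maketitle

\section{Introduction}
The energy-critical nonlinear Schr\"odinger equation in three dimensions is
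\begin{equation}\label{nls}
i\partial_tu+\Delta u+\kappa F(u)=0\quad\text{on }\R\times\R^3,\qquad F(u)=|u|^4u,\quad\kappa=\pm1 .
\end{equation}
Its scaling $u\mapsto\lambda^{1/2}u(\lambda^2t,\lambda x)$ preserves the energy
\[
E(u)=\frac12\int_{\R^3}|\nabla u|^2\,dx-\frac\kappa6\int_{\R^3}|u|^6\,dx .
\]
We call $u$ a \emph{scattering solution} if it solves \eqref{nls} and belongs to
\[
C_b(\R;H^1(\R^3))\cap L^4(\R;L^\infty(\R^3)).
\]
Then $F(u)\in L^1(\R;H^1)$. Hence $u\in L^{10}(\R\times\R^3)$ by the Strichartz estimates, and $e^{-it\Delta}u(t)$ converges in $H^1$ as $t\to\pm\infty$.

In the defocusing case $\kappa=-1$, every $H^1$ datum generates such a solution \cite{CKSTT}. In the focusing case $\kappa=1$, this is true below the ground state; see \cite{KeMe} for radial data and the preprint \cite{SuZhao} for general data. On the other hand, data with negative energy and finite variance blow up in finite time \cite{Glassey,Caz}.

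\subsection{The problem and the related literature}
Fix a ball $B=\{|x|<R\}$. Braz e Silva, Capistrano-Filho, Carvalho and dos Santos Ferreira \cite{BCCD} studied the system
\begin{equation}\label{forced}
i\partial_tu+\Delta u+\kappa F(u)=\varphi(x)h(t,x),
\end{equation}
where $R\ge1$ and $\varphi\in C^\infty(\R^3;[0,1])$ vanishes on $B$ and equals $1$ for $|x|\ge R+1$. They proved that small $H^1$ data can be driven to zero in any time. Their control acts during a whole time interval, but the uniqueness result behind it \cite[Lemma 3.1]{BCCD} involves only two instants: a free wave which is supported in a ball at two different times is zero. The dual statement is that a free wave can be prescribed on $B$ at two times. We ask whether this remains true for large solutions of the nonlinear equation.

\vspace{0.2cm}
\noindent\textbf{Interpolation problem:} Let $t_1<\dots<t_n$ and $f_1,\dots,f_n\in H^1(\R^3)$ be given. Does the unforced equation \eqref{nls} have a solution with $u(t_j)=f_j$ on $B$ for every $j$? Can it be a scattering solution?
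\vspace{0.2cm}

For $n=2$ this is exact controllability by two exterior impulses. For $n=1$ and $\kappa=1$, the second question asks whether the values of a datum on a ball can ever force blow-up.

For the linear equation, Littman and Taylor \cite{LiTa} constructed boundary controls by extending the datum so that the solution vanishes in the domain at a later time. Wang, Wang and Zhang \cite{WWZ} proved observability from the exterior of a ball at two times and deduced controllability by two impulses. For nonlinear equations, two-time uniqueness theorems and inequalities can be found in \cite{KPV,WLH}. They do not provide large solutions with prescribed values.

More is known about controls which act during a time interval. Local results with exterior controls are proved in \cite{RoZh,BCCD,CRZ}. Large data on compact manifolds are treated in large time, for subcritical defocusing equations, in \cite{DGL,Laurent}. Niu and Xiang \cite{NiuXiang} recently proved global exact controllability in arbitrary time for the cubic equation on the circle, with either sign. Their control injects and removes a high-frequency packet over many short cycles. Concerning blow-up, Gagnon and Le Balc'h \cite{GaLB} prevent it for certain solutions of the mass-critical equation, with a control region which contains the blow-up points. For a range of subcritical powers, multiplying the datum by a fast quadratic phase also gives a forward global solution \cite{CaWe}, but this changes the datum inside the ball.

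\subsection{Main results}
The interpolation problem has a positive answer, with no assumption of smallness, symmetry or additional regularity.

\begin{theorem}[Interpolation]\label{main}
Let $\kappa=\pm1$, $R>0$, $t_1<\dots<t_n$ and $f_1,\dots,f_n\in H^1(\R^3)$. There is a scattering solution $u$ of \eqref{nls} such that
\[
u(t_j)=f_j\quad\text{on }B,\qquad j=1,\dots,n .
\]
\end{theorem}

\begin{corollary}[Global controllability]\label{control}
Let $\kappa=\pm1$, $T>0$ and $u_0,u_1\in H^1(\R^3)$.
\begin{itemize}
\item[i)] There are $\psi_0,\psi_1\in H^1(\R^3)$, vanishing on $B$, such that the solution of \eqref{nls} with $u(0)=u_0+\psi_0$ exists on $[0,T]$ and satisfies $u(T)+\psi_1=u_1$.
\item[ii)] If $R\geq1$, there is $h\in C([0,T];H^1(\R^3))$ such that \eqref{forced} has a solution in $C([0,T];H^1)\cap L^{10}([0,T]\times\R^3)$ with $u(0)=u_0$ and $u(T)=u_1$.
\end{itemize}
\end{corollary}

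Part ii) follows easily from part i) and answers the global control problem of \cite[Section 4]{BCCD}, in arbitrary time. When only one time is prescribed, the modification of the datum can be smooth and uniformly small.

\begin{theorem}[Removal of blow-up]\label{kick}
Let $\kappa=\pm1$, $u_0\in H^1(\R^3)$ and $R,\varepsilon>0$. There is $\psi\in C_c^\infty(\{|x|>R\})$ with $\|\psi\|_{L^\infty}\le\varepsilon$ such that $u_0+\psi$ is the initial datum of a scattering solution of \eqref{nls}.
\end{theorem}

Thus no condition on the restriction of an $H^1$ datum to a bounded set implies blow-up. The results are qualitative. In the focusing case this is unavoidable, in the following sense.

\begin{proposition}\label{nobound}
Let $\kappa=1$. There is a bounded sequence $(g_m)$ in $H^1(\R^3)$ such that any scattering solutions $u^m$ with $u^m(0)=g_m$ on $B$ satisfy
\[
\|u^m\|_{L^\infty_tH^1_x}+\|u^m\|_{L^4_tL^\infty_x}\to\infty .
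\]
\end{proposition}

\begin{remark}
We describe the argument and its relation to earlier ideas.
\begin{itemize}
\item \emph{An interior force.} Fast beams cross in a bounded region, where their quintic interaction has a non-oscillating part. This part builds $f_j$ just before $t_j$ and removes it just after. Producing a prescribed force from interacting oscillations is an idea of Christ's nonuniqueness construction \cite{Christ} and of the Agrachev--Sarychev method \cite{Sary}. The calculus of resonances is that of weakly nonlinear geometric optics \cite{CDS}. Fast packets are used for localized control in \cite{NiuXiang}.
\item \emph{Weak beams.} No control is available to absorb the beams, and a strong beam could itself blow up. We split each beam into many weak ones with different directions. The splitting preserves the quintic force and keeps the quadratic and quartic averages bounded.
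\item \emph{Exactness at the critical regularity.} The error of the approximation need not be small in $H^1$. We correct it in a sum of Galilean translates of $H^1$, where the critical estimates are uniform in the speed of the beams.
\end{itemize}
The large-data scattering theorems quoted above are not used.
\end{remark}

\subsection{Organization of the paper}
Section \ref{Sec2} contains the estimates for the Cauchy problem and the construction of the beams. In Section \ref{Sec3} we solve the linear interpolation problem and then prove the results stated above. Section \ref{Sec4} contains comments and open questions.

\section{The Cauchy problem in moving frames}\label{Sec2}

\subsection{Function spaces and Strichartz estimates}
Time norms are taken over $\R$, and $C_0$ is the space of continuous functions on $\R^3$ which tend to zero at infinity. For $\xi\in\R^3$ put $\|f\|_{H_\xi}=\|e^{-i\xi\cdot x}f\|_{H^1}$ and
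\[
Y_\xi=C_b(\R;H_\xi)\cap L^4(\R;C_0),\qquad Z_\xi=L^1(\R;H_\xi).
\]
The group $e^{it\Delta}$ is isometric on $H_\xi$. We use the linear estimate
$\|e^{it\Delta}f\|_{L^4_tL^\infty_x}\le C\|\nabla f\|_{L^2}$
from \cite[Section 3]{CKSTT}. By Galilean invariance it gives
\begin{equation}\label{stri}
\|e^{it\Delta}f\|_{Y_\xi}\le C\|f\|_{H_\xi},
\end{equation}
with $C$ independent of $\xi$. Define
\[
DG(t)=-i\int_{-\infty}^te^{i(t-t')\Delta}G(t')\,dt',\qquad\text{so that}\quad(i\partial_t+\Delta)DG=G .
\]
The next lemma is a form of the argument of Christ and Kiselev \cite{ChKi}.

\begin{lemma}\label{CK}
Uniformly in $\xi$,
\[
\|DG\|_{Y_\xi}\le C\|DG\|_{L^\infty_tH_\xi}^{3/4}\|G\|_{Z_\xi}^{1/4}\le C\|G\|_{Z_\xi}.
\]
\end{lemma}

\begin{proof}
Let $g(t)=e^{-it\Delta}DG(t)$, $m=\sup_t\|g(t)\|_{H_\xi}$ and $M=\|G\|_{Z_\xi}\ge m$. Choose nested partitions of $\R$ into $2^j$ intervals, $j\ge0$, on each of which the integral of $\|G\|_{H_\xi}$ is $2^{-j}M$. Let $g_j$ be the step function given by the values of $g$ at the left endpoints. Then $g_0=0$ and $g_j\to g$ uniformly. The function $g_{j+1}-g_j$ has $2^{j+1}$ steps, each of norm at most $\min(2m,2^{-j}M)$. By \eqref{stri},
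\[
\|DG\|_{L^4_tC_0}\le C\sum_{j\ge0}2^{j/4}\min(m,2^{-j}M)\le Cm^{3/4}M^{1/4}.\qedhere
\]
\end{proof}

We need two product estimates. Suppose that each of $u_1,\dots,u_5$ is measured either by $\|u_i\|=\|u_i\|_{Y_{\xi_i}}$ or by $\|u_i\|=\|e^{-i\xi_i\cdot x}u_i\|_{L^4_tW^{1,\infty}_x}$, and at least one in the first way. Then
\begin{equation}\label{prod}
\|u_1\bar u_2u_3\bar u_4u_5\|_{Z_{\xi_1-\xi_2+\xi_3-\xi_4+\xi_5}}\le C\prod_i\|u_i\| .
\end{equation}
To see this, remove the exponentials and apply the Leibniz rule. In each term, put one factor of the first kind in $L^\infty_tL^2_x$, choosing the differentiated one if possible, and put the other four in $L^4_tL^\infty_x$. Next, let
\[
\cM=L^1(\R;C_0)\cap L^{4/3}(\R;H^1),
\]
a space in which $C_c^\infty(\R^4)$ is dense. Write $r^+=r$ and $r^-=\bar r$. The Leibniz rule and H\"older's inequality also give
\begin{equation}\label{mult}
\|e^{i\xi'\cdot x}Vr^\pm\|_{Z_{\xi'\pm\xi}}\le C\min\big(\|V\|_{\cM},\|V\|_{L^1_tW^{1,\infty}_x}\big)\|r\|_{Y_\xi}.
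\end{equation}

The frequencies of the beams will be proportional to a large parameter $k\ge1$. Define
\[
\|f\|_{\bH}=\inf\Big\{\sum_l\big(1+k^{-2}|\xi_l|\big)\|f_l\|_{H_{\xi_l}}:\ f=\sum_lf_l\Big\},
\]
the infimum being over all finite decompositions and all $\xi_l\in\R^3$. Define the norms $\bY$ and $\bZ$ from $Y_\xi$ and $Z_\xi$ in the same way. We have
\begin{equation}\label{equiv}
\|f\|_{L^2}\le\|f\|_{\bH}\le\|f\|_{H^1}\le Ck^2\|f\|_{\bH}.
\end{equation}
So, for each $k$, the space $\bH$ is $H^1$ with an equivalent norm. Likewise, $\bY$ and $\bZ$ are $Y_0$ and $Z_0$ with equivalent norms. The weight $1+k^{-2}|\xi|$ is submultiplicative, and it is at most $2$ at $\xi=k\beta$ if $k\ge|\beta|$. Therefore \eqref{stri}, the bound $\|DG\|_{Y_\xi}\le C\|G\|_{Z_\xi}$, \eqref{prod} and \eqref{mult} pass to the bold norms with absolute constants, when the remaining frequencies are of the form $k\beta$ with $\beta$ fixed and $k$ large.

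\begin{lemma}\label{osc}
Let $(\beta,\omega)\in(\R^3\times\R)\setminus\{0\}$ and $e_k=e^{i(k\beta\cdot x-k^2\omega t)}$.
\begin{itemize}
\item[i)] If $G_0\in Z_0$, then $\|D(e_kG_0)\|_{\bY}\to0$ as $k\to\infty$.
\item[ii)] If $V\in\cM$, there are numbers $\epsilon_k\to0$ such that every $r=e^{it\Delta}f+DG$ satisfies
\[
\|D(e_kVr^\pm)\|_{\bY}\le\epsilon_k\big(\|f\|_{\bH}+\|G\|_{\bZ}\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
By density, Lemma \ref{CK} and \eqref{mult}, we may assume that $G_0,V\in C_c^\infty(\R^4)$. For compact $K\subset\R^4$, the local smoothing estimate \cite{CoSa} reads
\[
\|e^{it\Delta}g\|_{L^2(K)}\le C_K\|g\|_{H^{-1/2}}.
\]
On bounded frequencies, the map $g\mapsto e^{it\Delta}g$ is Hilbert--Schmidt from $L^2(\R^3)$ to $L^2(K)$. Hence this map is compact on all of $L^2(\R^3)$. As $g,g'$ range over the unit ball of $L^2$ and $I$ over all time intervals, the functions
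\[
\mathbf 1_IG_0\,\overline{e^{it\Delta}g'},\qquad\mathbf 1_IV(e^{it\Delta}g)^\pm\,\overline{e^{it\Delta}g'}
\]
therefore form a relatively compact subset of $L^1(\R^4)$. By the Riemann--Lebesgue lemma, their integrals against $e_k$ tend to zero uniformly. Taking the supremum over $g'$, we get
\begin{equation}\label{RL}
\|D(e_kG_0)\|_{L^\infty_tL^2_x}\to0,\qquad\sup_{I,g}\big\|D\big(\mathbf 1_Ie_kV(e^{it\Delta}g)^\pm\big)\big\|_{L^\infty_tL^2_x}\to0 .
\end{equation}
The same holds for $\nabla G_0$ and $\nabla V$. Part i) now follows from Lemma \ref{CK} with $\xi=k\beta$.

For ii), note that $\nabla-i\xi$ commutes with $e^{it\Delta}$ and that
\[
\big(\nabla-i(k\beta\pm\xi)\big)(e_kVr^\pm)=e_k(\nabla V)r^\pm+e_kV\big((\nabla-i\xi)r\big)^\pm .
\]
Moreover, $DG$ is an integral over $t'$ of free waves restricted to $(t',\infty)$. So \eqref{RL} and Minkowski's inequality give
\[
\|D(e_kVr^\pm)\|_{L^\infty_tH_{k\beta\pm\xi}}\le o(1)\big(\|f\|_{H_\xi}+\|G\|_{Z_\xi}\big),
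\]
uniformly in $\xi$. By Lemma \ref{CK} and \eqref{mult}, the same bound holds in $Y_{k\beta\pm\xi}$, with another $o(1)$. It remains to sum over decompositions of $f$ and $G$.
\end{proof}

\subsection{Weak beams}
Let $\mu\in\R^3$ with $|\mu|\ge1$, and let $\Pi_\mu$ be the orthogonal projection onto $\mu^\perp\simeq\R^2$. Put $\theta_\mu=k\mu\cdot x-k^2|\mu|^2t$. A direct computation shows that
\begin{equation}\label{beam}
w_\mu=e^{i\theta_\mu}A^k_\mu,\qquad A_\mu^k(t,x)=b\Big(t,\ t-\frac{\mu\cdot x}{2k|\mu|^2},\ \Pi_\mu x\Big),
\end{equation}
solves \eqref{nls} if $b(t,s,y)$ solves
\begin{equation}\label{profile}
i\partial_tb+\Delta_yb+\epsilon\,\partial_s^2b+\kappa F(b)=0,\qquad b(0)=b_0,
\end{equation}
with $\epsilon=(2k|\mu|)^{-2}$. For functions of $(s,y)\in\R\times\R^2$, write $\|\cdot\|_*=\|\cdot\|_{H^5}+\|\cdot\|_{W^{5,1}}$.

\begin{lemma}\label{beams}
There are absolute constants $\gamma_0,C>0$ with the following property. If $b_0$ is a Schwartz function with $\gamma=\|b_0\|_*\le\gamma_0$, then for each $\epsilon\in[0,1]$ problem \eqref{profile} has a solution $b^\epsilon\in C(\R;H^5)$, and
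\[
\|b^\epsilon(t)\|_{H^5}+\jt\|b^\epsilon(t)\|_{W^{1,\infty}}\le C\gamma,\qquad\|b^0(t)-e^{it\Delta_y}b_0\|_{H^5}\le C\gamma^5 .
\]
For each $t$, we have $b^\epsilon(t)\to b^0(t)$ in $H^5$ as $\epsilon\to0$. If $b_0(s,\cdot)=0$ for some $s$, then $b^0(t,s,\cdot)=0$ for all $t$.
\end{lemma}

\begin{proof}
Uniformly in $\epsilon$,
\[
\|e^{it(\Delta_y+\epsilon\partial_s^2)}f\|_{W^{1,\infty}}\le C\jt^{-1}\|f\|_{W^{5,1}}.
\]
For $|t|\ge1$, take the Fourier transform in $s$ and use the dispersive estimate in $y\in\R^2$. For $|t|\le1$, apply $\|\hat g\|_{L^1}\le C\|g\|_{W^{4,1}}$ to $f$ and $\nabla f$. The Leibniz rule and Moser's inequality give $\|F(b)\|_*\le C\|b\|_{L^\infty}^3\|b\|_{H^5}^2$.

Let $X$ be the supremum of $\|b(t)\|_{H^5}+\jt\|b(t)\|_{W^{1,\infty}}$ over a compact interval of existence, containing $0$, of the local $H^5$ solution. Since $\int\langle t-t'\rangle^{-1}\langle t'\rangle^{-3}dt'\le C\jt^{-1}$, Duhamel's formula gives $X\le C\gamma+CX^5$. A continuity argument yields global existence and both bounds. The convergence follows from the strong convergence of the linear groups and Gronwall's lemma. Finally, when $\epsilon=0$ the variable $s$ is a parameter, and $\|b^0(t,s,\cdot)\|_{L^2_y}$ is conserved.
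\end{proof}

Let $\Omega$ be a finite set of pairwise non-parallel vectors of length at least $1$. For $\mu\in\Omega$, choose $b_{0,\mu}$ as in Lemma \ref{beams}, with norm $\gamma_\mu$. We obtain scattering solutions $w_\mu$, with envelopes $A^k_\mu$ and limiting envelopes
\[
A_\mu(t,x)=b^0_\mu(t,t,\Pi_\mu x).
\]
For each $t$, as $k\to\infty$,
\begin{equation}\label{env}
\|A_\mu^k(t)\|_{W^{1,\infty}}\le C\gamma_\mu\jt^{-1},\qquad A^k_\mu(t)\to A_\mu(t)\ \text{ in }C^1_{\rm loc}(\R^3).
\end{equation}
Fix also $v\in Y_0$. We call a product of factors taken from $v$, the $A_\mu^k$ and their conjugates \emph{localized} if it contains $v$ or $\bar v$, or if it involves two different indices $\mu$.

\begin{lemma}\label{loc}
As $k\to\infty$, a localized product of five factors converges in $Z_0$, and a localized product of four factors converges in $\cM$. The limit is obtained by replacing $A^k_\mu$ with $A_\mu$.
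\end{lemma}

\begin{proof}
For a function $g$ on a plane, let $\|g\|_\square^2=\sum_J\sup_J|g|^2$, where $J$ runs over a tiling by unit squares. Two tubes with unit square sections and non-parallel directions $\mu,\mu'$ intersect in a set of bounded volume. Hence
\begin{equation}\label{tubes}
\|g(\Pi_\mu x)\,g'(\Pi_{\mu'}x)\|_{L^2(\R^3)}\le C\|g\|_\square\|g'\|_\square ,
\end{equation}
where $C$ depends only on a lower bound for the angle between the two lines. For $b=b(s,y)$, set $b^*(y)=\sup_s(|b|+|\nabla b|)$. Sobolev's inequality on the sets $\R\times J$ gives $\|b^*\|_\square\le C\|b\|_{H^3}$.

It follows that the product of two different envelopes is bounded in $H^1$, uniformly in $t$ and $k$. For fixed $t$ it converges in $H^1\cap C_0$. Indeed, by \eqref{tubes} and Lemma \ref{beams} we may replace $b^\epsilon$ with $b^0$. The product and its gradient then converge locally uniformly, and they are dominated by
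\[
C\,b^0_\mu(t)^*(\Pi_\mu x)\ b^0_{\mu'}(t)^*(\Pi_{\mu'}x),
\]
which is in $L^2$ and tends to zero at infinity. Also, $v(t)\in H^1\cap C_0$ for almost every $t$. By \eqref{env}, every localized product thus converges in $H^1\cap C_0$ for almost every $t$.

Let $m(t)=\jt^{-1}+\|v(t)\|_{L^\infty}$, so that $m\in L^4(\R)$. A localized product of $q$ factors is $O(m^q)$ in $L^\infty$ and $O(m^{q-1}+\jt^{2-q})$ in $H^1$. We conclude by dominated convergence in $t$.
\end{proof}

\section{Interpolation and controllability for the critical equation}\label{Sec3}
Fix $B$ and $t_1<\dots<t_n$, and choose $\chi\in C_c^\infty(\R^3)$ equal to $1$ on $B$.

\subsection{Linear Schr\"odinger equation: Interpolation at finitely many times}
We use the compactness argument of \cite{LiTa} and an $n$-time version of \cite[Lemma 3.1]{BCCD}.

\begin{proposition}\label{lin}
There is a bounded linear map $\cE:(H^1)^n\to H^1$ such that
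\[
e^{it_j\Delta}\cE(f_1,\dots,f_n)=f_j\quad\text{on }B,\qquad j=1,\dots,n.
\]
It is bounded from $\bH^n$ to $\bH$, uniformly in $k$.
\end{proposition}

\begin{proof}
Consider $\Theta:H^1(\R^3)\to H^1(B)^n$, given by $\Theta f=(e^{it_j\Delta}f|_B)_j$. Let $g\mapsto\tilde g$ be a bounded extension operator from $H^1(B)$ to $H^1$ functions supported in a fixed compact set. For $t\ne0$ the kernel of $e^{it\Delta}$ is smooth. Hence the map $(g_j)_j\mapsto\Theta\sum_je^{-it_j\Delta}\tilde g_j$ is the identity plus a compact operator. The range of $\Theta$ thus contains a closed subspace of finite codimension, and so it is closed.

A functional which annihilates this range is given by distributions $g_j\in H^{-1}(\R^3)$, supported in $\overline B$, with $\sum_je^{-it_j\Delta}g_j=0$. The $\hat g_j$ are entire functions of exponential type. For every unit vector $\zeta\in\R^3$, analytic continuation gives
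\[
\hat g_1(z\zeta)=-\sum_{j\ge2}e^{i(t_j-t_1)z^2}\hat g_j(z\zeta),\qquad z\in\mathbb C .
\]
On the ray $\arg z=\pi/4$ the right-hand side is $O(e^{-c|z|^2})$. An entire function of exponential type with such decay is zero: its Borel transform, computed as a Laplace integral along the ray, is entire and vanishes at infinity. Hence $g_1=0$, and by induction all the $g_j$ vanish. So $\Theta$ is onto, and it has a bounded linear right inverse $\Theta^{-1}$. Set
\[
\cE(f_1,\dots,f_n)=\sum_je^{-it_j\Delta}(\chi f_j)-\Theta^{-1}\Big(\sum_{j\ne l}e^{i(t_l-t_j)\Delta}(\chi f_j)\big|_B\Big)_{l=1}^n .
\]
This has the required values. The first term is bounded on each $H_\xi$, uniformly in $\xi$. The second is bounded from $(L^2)^n$ to $H^1$. The last assertion follows from \eqref{equiv}.
\end{proof}

Define
\[
\cK G=DG-e^{it\Delta}\cE\big((DG(t_j))_j\big).
\]
Then $(i\partial_t+\Delta)\cK G=G$, the function $\cK G(t_j)$ vanishes on $B$ for every $j$, and
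\begin{equation}\label{K}
\|\cK G\|_{Y_0}\le C\|G\|_{Z_0},\qquad\|\cK G\|_{\bY}\le C\|DG\|_{\bY}\le C\|G\|_{\bZ},
\end{equation}
with constants independent of $k$.

\subsection{Nonlinear equation: Proof of Theorem \ref{main}}\label{sub32}
We choose parameters in the order $\delta,\tau,N,\sigma,k$. Constants denoted by $C$ depend only on $B$, the times $t_j$ and $\max_j\|f_j\|_{H^1}$. The number $\delta\in(0,1)$ is small in terms of these constants, and $\delta\le\gamma_0$. Put
\[
\nu_1=(1,1,0),\qquad\nu_2=(3,1,0),\qquad\nu_3=(4,0,0).
\]
These vectors satisfy
\begin{equation}\label{triad}
2\nu_1-2\nu_2+\nu_3=0,\qquad2|\nu_1|^2-2|\nu_2|^2+|\nu_3|^2=0,\qquad\nu_1\cdot\nu_2=\nu_1\cdot\nu_3 .
\end{equation}
Every integer linear relation between them is a multiple of the first one. We identify a function on $\mu^\perp$ with a function on $\R^3$ which is constant along $\mu$.

\vspace{0.2cm}
\noindent\textbf{Step 1:} \textit{A force which builds and removes the states $f_j$.}
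\vspace{0.1cm}

We claim that there are $a_i\in C_c^\infty(\R\times\nu_i^\perp)$, $i=1,2,3$, vanishing for $t$ near each $t_j$, such that $S_0=a_1^2\bar a_2^2a_3$ and $v_0=-\kappa DS_0$ satisfy
\begin{equation}\label{step1}
\begin{gathered}
\|a_i\|_{L^4_tW^{1,\infty}_x}\le\delta,\qquad\|v_0(t_j)-f_j\|_{H^1}\le\delta,\\
\|v_0\|_{L^4_tL^\infty_x}\le\delta,\qquad\|v_0\|_{L^\infty_tH^1_x}\le C .
\end{gathered}
\end{equation}

Call a function \emph{elementary} if it equals $i\kappa\,\alpha_1^2\bar\alpha_2^2\alpha_3$ with $\alpha_i\in C_c^\infty(\nu_i^\perp)$. Such a function belongs to $C_c^\infty(\R^3)$. There is an elementary $\chi_0$ equal to $1$ on any given ball. Since $\nu_1^\perp+\nu_3^\perp=\R^3$, the function $c\chi_0e^{i\zeta\cdot x}$ is elementary for all $c\in\mathbb C$ and $\zeta\in\R^3$. Expand a test function supported in that ball in Fourier series, on a cube containing the support of $\chi_0$, and multiply by $\chi_0$. This shows that finite sums of elementary functions are dense in $H^1$.

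For each $j$, choose a finite list of elementary functions whose sum is within $\delta/2$ of $f_j$. Divide its terms by a large integer and repeat the list that many times. All partial sums then have $H^1$ norm at most $\|f_j\|_{H^1}+1$. Append the same list in reverse order, with opposite signs. Assign to the terms consecutive time intervals of length $\tau$, so that the first half of the list ends at $t_j$. For small $\tau$, intervals belonging to different $j$ are disjoint.

Let $\phi_l=i\kappa\,\alpha_{1,l}^2\bar\alpha_{2,l}^2\alpha_{3,l}$ run over the terms of all the lists, and let $(\tau_l,\tau_l+\tau)$ be the corresponding intervals. Take $0\le\eta\in C_c^\infty(0,1)$ with $\int\eta^5=1$, and define
\[
a_i(t,x)=\tau^{-1/5}\sum_l\eta\Big(\frac{t-\tau_l}\tau\Big)\alpha_{i,l}(x).
\]
Then $\|a_i\|_{L^4_tW^{1,\infty}_x}=O(\tau^{1/20})$ as $\tau\to0$. At each time, $\Phi(t)=i\kappa\int_{-\infty}^tS_0\,dt'$ is a convex combination of two consecutive partial sums. Hence $\|\Phi(t)\|_{H^1}\le C$, and $\Phi$ is bounded in every $H^m$ independently of $\tau$. Moreover, $\|\Phi(t_j)-f_j\|_{H^1}\le\delta/2$, and $\Phi$ vanishes outside a set of times of measure $O(\tau)$. Thus
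\[
v_0=\Phi-D\Delta\Phi,\qquad\|\Delta\Phi\|_{Z_0}=O(\tau),\qquad\|\Phi\|_{L^4_tL^\infty_x}=O(\tau^{1/4}).
\]
This gives \eqref{step1} for small $\tau$. The functions $a_i$ are now fixed.

\vspace{0.2cm}
\noindent\textbf{Step 2:} \textit{A resonant set of frequencies with small weights.}
\vspace{0.1cm}

Let $d=(0,0,1)$ and $d'=\pi\nu_1$. With $m,l$ ranging over $\{1,\dots,N\}$, set
\begin{align*}
\Omega_1&=\{\nu_1+\sigma md\},&\Omega_3&=\{\nu_3+\sigma ld'\},\\
\Omega_2'&=\{\nu_2+\sigma md\},&\Omega_2''&=\{\nu_2+\sigma md+\sigma ld'\}.
\end{align*}
Let $\Omega_2=\Omega_2'\cup\Omega_2''$ and $\Omega=\Omega_1\cup\Omega_2\cup\Omega_3$. We take $\sigma>0$ so small that $\Omega_i$ lies within distance $1/10$ of $\nu_i$. The angles between lines from different $\Omega_i$ are then bounded below. Each $\Omega_i$ lies in an affine line or plane which misses the origin. So the vectors of $\Omega$ are pairwise non-parallel.

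Consider a product of $p\le3$ factors $e^{i\theta_\mu}$ and $q\le2$ factors $e^{-i\theta_\mu}$, with indices in $\Omega$. It is \emph{resonant} if it is identically $1$, that is, if $\sum\pm\mu=0$ and $\sum\pm|\mu|^2=0$. In that case the corresponding sum $\sum\pm\nu_i$ is an integer vector of length at most $1/2$, so it vanishes. There are therefore two possibilities:
\begin{itemize}
\item $p=q$;
\item $(p,q)=(3,2)$, the indices with sign $+$ are two from $\Omega_1$ and one from $\Omega_3$, and both indices with sign $-$ are from $\Omega_2$.
\end{itemize}
Let $\cR_4\subset\Omega^4$ and $\cR_5\subset\Omega^5$ be the sets of tuples which are resonant with the alternating signs $+,-,+,\dots$ We claim that there are weights $c_\mu>0$ with
\begin{equation}\label{weights}
c_\mu\le N^{-1/2},\qquad\sum_\Omega c_\mu^2\le4,\qquad\sum_{\cR_4}c_{\mu_1}\cdots c_{\mu_4}\le C,\qquad\sum_{\cR_5}c_{\mu_1}\cdots c_{\mu_5}=1 .
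\end{equation}

Start with $c_\mu=N^{-1}$ on $\Omega_2''$ and $c_\mu=N^{-1/2}$ elsewhere. The first two conditions hold. The sum over $\cR_4$ is the mean value over $\R^4$ of $|\sum c_\mu e^{i\theta_\mu}|^4$. By Minkowski's inequality, it suffices to bound it for each of the sets $\Omega_1,\Omega_2',\Omega_2'',\Omega_3$ separately. A resonant quadruple is determined by its first three entries, and it satisfies $(\mu_1-\mu_2)\cdot(\mu_3-\mu_2)=0$. On each of the three lines there are at most $2N^2$ of them. On $\Omega_2''$ the condition reads
\[
(m_1-m_2)(m_3-m_2)+2\pi^2(l_1-l_2)(l_3-l_2)=0 .
\]
Both products vanish, because $\pi^2$ is irrational. This leaves at most $4N^4$ quadruples and proves the third condition.

By \eqref{triad}, the set $\cR_5$ contains the $N^3$ tuples
\[
\big(\nu_1+\sigma md,\ \ \nu_2+\sigma md+\sigma ld',\ \ \nu_1+\sigma m'd,\ \ \nu_2+\sigma m'd,\ \ \nu_3+\sigma ld'\big),
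\]
each of weight $N^{-3}$. So the sum over $\cR_5$ is at least $1$. Dividing all the weights by its fifth root gives \eqref{weights}.

\vspace{0.2cm}
\noindent\textbf{Step 3:} \textit{The beams and the averaged equation.}
\vspace{0.1cm}

For $\mu\in\Omega_i$, let $O_\mu$ be the rotation of smallest angle which takes the direction of $\nu_i$ to that of $\mu$. Put
\[
a_\mu(t,x)=a_i(t,O_\mu^{-1}x),\qquad b_{0,\mu}(s,\cdot)=c_\mu\,e^{-is\Delta_y}a_\mu(s,\cdot).
\]
Then $b_{0,\mu}$ is a Schwartz function on $\R\times\mu^\perp$ and $\gamma_\mu\le C_ac_\mu$. Here and below, $C_a$ depends only on $a_1,a_2,a_3$. By \eqref{weights}, for large $N$,
\begin{equation}\label{gamma}
\sum_\mu\gamma_\mu^4\le C_aN^{-1}\le\delta^4 .
\end{equation}
Let $w_\mu$ be the corresponding beams \eqref{beam}. By Lemma \ref{beams} and the trace theorem at $s=t$,
\begin{equation}\label{Aa}
\sup_t\|c_\mu^{-1}A_\mu(t)-a_\mu(t)\|_{H^4(\mu^\perp)}\le C_ac_\mu^4\le C_aN^{-2}.
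\end{equation}
Moreover, $A_\mu(t)=0$ whenever $a_\mu(t)=0$. In particular $A_\mu(t_j)=0$, and the $A_\mu$ vanish outside a fixed compact set of times. For large $N$ we deduce that $\|A_\mu\|_{L^4_tW^{1,\infty}_x}\le C\delta c_\mu$.

By Step 2, the sum of the resonant terms in $F(v+\sum_\mu A_\mu e^{i\theta_\mu})$ is
\[
F(v)+P|v|^2v+Qv+S,
\]
where
\begin{gather*}
P=6\sum_\Omega|A_\mu|^2,\qquad Q=3\sum_{\cR_4}A_{\mu_1}\bar A_{\mu_2}A_{\mu_3}\bar A_{\mu_4},\\
S=\sum_{\cR_5}A_{\mu_1}\bar A_{\mu_2}A_{\mu_3}\bar A_{\mu_4}A_{\mu_5}.
\end{gather*}
Put also $Q'=Q-3\sum_\mu|A_\mu|^4$. From \eqref{weights},
\begin{equation}\label{PQ}
\|P\|_{L^2_tW^{1,\infty}_x}\le C\delta^2,\qquad\|Q\|_{L^1_tW^{1,\infty}_x}+\|Q'\|_{L^1_tW^{1,\infty}_x}\le C\delta^4 .
\end{equation}
The last identity in \eqref{weights} shows that $S$ is a convex combination of products of the functions $c_\mu^{-1}A_\mu$ and their conjugates. Each product has factors from different $\Omega_i$. By \eqref{tubes} and \eqref{Aa}, replacing $c_\mu^{-1}A_\mu$ with $a_\mu$ changes it by at most $C_aN^{-2}$ in $Z_0$. The resulting products are supported in a fixed compact set, and they tend to $S_0$ in $C^1$ as $\sigma\to0$, uniformly over the tuples. We fix $N$ large and then $\sigma$ small, so that
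\begin{equation}\label{SS}
\|S-S_0\|_{Z_0}\le\delta .
\end{equation}

We now find $v\in Y_0$, independent of $k$, such that
\begin{equation}\label{avg}
\begin{cases}
(i\partial_t+\Delta)v+\kappa\big(F(v)+P|v|^2v+Qv+S\big)=0,\\
v(t_j)=f_j\ \text{ on }B,\quad j=1,\dots,n .
\end{cases}
\end{equation}
It suffices to solve
\[
v=v_1-\kappa\cK\big(F(v)+P|v|^2v+Qv\big),\qquad v_1=-\kappa DS+e^{it\Delta}\cE\big((f_j+\kappa DS(t_j))_j\big).
\]
By \eqref{step1} and \eqref{SS}, $\|v_1-v_0\|_{Y_0}\le C\delta$. So, on the ball $\|v-v_1\|_{Y_0}\le\delta$,
\[
\|v\|_{L^4_tL^\infty_x}\le C\delta,\qquad\|v\|_{L^\infty_tH^1_x}\le C .
\]
Together with \eqref{PQ}, this gives $\|F(v)+P|v|^2v+Qv\|_{Z_0}\le C\delta^4$. The differential of this expression with respect to $v$ is $r\mapsto(V_++Q)r+V_-\bar r$, where
\begin{equation}\label{Vpm}
V_+=3|v|^4+2P|v|^2,\qquad V_-=2|v|^2v^2+Pv^2,\qquad\|V_\pm\|_{\cM}\le C\delta^3 .
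\end{equation}
By \eqref{mult} and \eqref{K}, the contraction principle applies on this ball if $\delta$ is small. This gives $v$.

\vspace{0.2cm}
\noindent\textbf{Step 4:} \textit{The approximate solution.}
\vspace{0.1cm}

From now on only $k$ varies. Constants denoted by $C'$ may depend on all the previous choices, but not on $k$. Set
\[
w=\sum_{\mu\in\Omega}w_\mu,\qquad U=v+w,\qquad G_k=(i\partial_t+\Delta)U+\kappa F(U).
\]
The beams solve \eqref{nls} and $v$ solves \eqref{avg}. Therefore
\[
\kappa G_k=F(U)-\sum_\mu F(w_\mu)-\big(F(v)+P|v|^2v+Qv+S\big).
\]
The difference $F(U)-\sum_\mu F(w_\mu)$ is a finite sum of localized products of five factors, each multiplied by an exponential $e^{i(k\beta\cdot x-k^2\omega t)}$. By Lemma \ref{loc}, we may replace the products with their limits, at the cost of an error which tends to zero in $\bZ$. The terms with $(\beta,\omega)=0$ then cancel the last bracket exactly. Lemma \ref{osc} i) applies to all the other terms. Hence
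\begin{equation}\label{res}
\|DG_k\|_{\bY}\to0 .
\end{equation}
Since $A_\mu(t_j)=0$, \eqref{env} also gives
\begin{equation}\label{trace}
\|\chi w(t_j)\|_{\bH}\le2\sum_\mu\|\chi A^k_\mu(t_j)\|_{H^1}\to0 .
\end{equation}

\vspace{0.2cm}
\noindent\textbf{Step 5:} \textit{The linearized problem is uniformly invertible.}
\vspace{0.1cm}

Consider the real-linear operator on $\bY$
\[
\cT r=-\kappa\cK\big(F'(U)r\big),\qquad F'(U)r=3U^2\bar U^2r+2U^3\bar U\,\bar r .
\]
Expand the two coefficients. In each localized product, replace the envelopes with their limits. By Lemma \ref{loc} and \eqref{mult}, this changes $\cT$ by an operator whose norm tends to zero. Three kinds of terms remain.
\begin{itemize}
\item Terms which contain only one beam and no factor $v$ or $\bar v$. By \eqref{env}, \eqref{mult} and \eqref{gamma}, their total contribution to $\cT$ has norm at most $C\sum_\mu\gamma_\mu^4\le C\delta^4$.
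\item Resonant localized terms. Their sum is $(V_++Q')r+V_-\bar r$. By \eqref{PQ} and \eqref{Vpm}, their contribution has norm at most $C\delta^3$.
\item Non-resonant localized terms. Their contribution $\cT_2$ is a finite sum of operators $r\mapsto\cK(e_kVr^\pm)$, with $e_k$ and $V$ as in Lemma \ref{osc}.
\end{itemize}
Thus, for small $\delta$ and large $k$,
\[
\cT=\cT_1+\cT_2,\qquad\|\cT_1\|\le\tfrac12,\qquad\|\cT_2\|\le C' .
\]
Both $\cT r$ and $\cT_2r$ have the form $e^{it\Delta}f+DG$, with $\|f\|_{\bH}+\|G\|_{\bZ}\le C'\|r\|_{\bY}$. So Lemma \ref{osc} ii) and \eqref{K} give
\[
\|\cT_2\cT\|\to0,\qquad\|\cT_2^2\|\to0 .
\]
The second limit shows that $I+\cT_2$ is invertible for large $k$. The first shows that
\[
(I+\cT_2)(I-\cT)=I-\cT_1-\cT_2\cT
\]
is invertible, with an inverse of norm at most $4$. Hence $I-\cT$ is invertible, and
\begin{equation}\label{inv}
\|(I-\cT)^{-1}\|\le4\|I+\cT_2\|\le C' .
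\end{equation}

\vspace{0.2cm}
\noindent\textbf{Step 6:} \textit{The exact solution.}
\vspace{0.1cm}

Let
\[
r_k=-\cK G_k-e^{it\Delta}\cE\big((\chi w(t_j))_j\big).
\]
By \eqref{K}, \eqref{res} and \eqref{trace}, $\|r_k\|_{\bY}\to0$. We look for $r\in\bY$ with
\begin{equation}\label{fix}
r=r_k-\kappa\cK\big(F(U+r)-F(U)\big).
\end{equation}
With $\mathcal N(r)=F(U+r)-F(U)-F'(U)r$, this is equivalent to
\[
r=(I-\cT)^{-1}\big(r_k-\kappa\cK\mathcal N(r)\big).
\]
Every term of $\mathcal N(r)$ has at least two factors $r$ or $\bar r$. By \eqref{prod} and \eqref{env}, on the unit ball of $\bY$,
\[
\|\mathcal N(r)-\mathcal N(r')\|_{\bZ}\le C'\big(\|r\|_{\bY}+\|r'\|_{\bY}\big)\|r-r'\|_{\bY}.
\]
In view of \eqref{inv}, the contraction principle solves \eqref{fix} for large $k$, in a ball of radius $C'\|r_k\|_{\bY}$.

Fix such a $k$ and put $u=U+r$. Then $u\in Y_0$, and
\[
(i\partial_t+\Delta)u=\big(G_k-\kappa F(U)\big)-G_k-\kappa\big(F(u)-F(U)\big)=-\kappa F(u).
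\]
So $u$ is a scattering solution. On $B$ we have $r(t_j)=-w(t_j)$, and therefore $u(t_j)=v(t_j)=f_j$. Theorem \ref{main} is proved.\qed

\subsection{One impulse: Proof of Theorem \ref{kick}}
Take $n=1$, $t_1=0$, $f_1=u_0$, and replace $\cE$ with the identity. Now $\cK G(0)=0$ on all of $\R^3$. Steps 1--5 above are unchanged, and they give $v(0)=u_0$ on $\R^3$.

For each $k$, the function $w(0)$ is a Schwartz function. Since $b_{0,\mu}(s,\cdot)=0$ for $s$ near $0$, it is supported in $\{|x|\ge ck\}$, with $c>0$ independent of $k$. The vectors $\mu$ are pairwise non-parallel. Hence there is $c'>0$ such that, at each point of this set, at most one $\mu$ satisfies $|\Pi_\mu x|\le c'k$. It follows from \eqref{gamma} that
\[
\limsup_{k\to\infty}\|w(0)\|_{L^\infty}\le\max_\mu\|b_{0,\mu}\|_{L^\infty}\le C\delta ,
\]
and we choose $\delta$ so that $C\delta<\varepsilon$.

Multiply $w(0)$ by a wide cutoff with values in $[0,1]$, to obtain $\psi\in C_c^\infty$ with $\|\psi-w(0)\|_{H^1}\le1/k$. Repeat Step 6 with
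\[
r_k=-\cK G_k+e^{it\Delta}\big(\psi-w(0)\big),
\]
which again tends to zero in $\bY$. For large $k$ we get a scattering solution with $u(0)=u_0+\psi$, and $\psi$ has the required support and size.\qed

\subsection{Controllability: Proof of Corollary \ref{control}}
For i), apply Theorem \ref{main} with the times $0,T$ and the states $u_0,u_1$. Then take $\psi_0=u(0)-u_0$ and $\psi_1=u_1-u(T)$.

For ii), we use the following result \cite[Theorem 1.1 and Section 4, item $(\mathcal B)$]{BCCD}: in any given time, sufficiently small $H^1$ data for \eqref{forced} can be driven to zero by a control in $C_tH^1_x$ which vanishes at the endpoints. By time reversal and concatenation, it suffices to drive an arbitrary $u_0$ to zero in an arbitrary time $T$, with a control of this kind.

Apply i) with the ball $\{|x|<R+1\}$, the time $T/3$ and the target $0$. The impulses satisfy $\varphi\psi_j=\psi_j$. Take $0\le\eta_\tau\in C_c^\infty(0,\tau)$ with integral $1$, and set
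\[
h(t)=i\eta_\tau(t)\psi_0+i\eta_\tau(t-\tau-T/3)\psi_1,\qquad0\le t\le T/2 .
\]
On $[0,\tau]$, the solution of the forced linear equation is bounded in $H^1$. As $\tau\to0$, its $L^4_tL^\infty_x$ norm on this interval tends to zero, by \eqref{stri} and Minkowski's inequality, and its final value tends to $u_0+\psi_0$ in $H^1$. A contraction argument as in Step 3 gives the same conclusions for \eqref{forced}. By continuous dependence on the data \cite{Caz}, the solution exists up to time $\tau+T/3$, where it tends to $-\psi_1$. The second pulse is treated like the first, and it leaves a state which tends to zero in $H^1$. For small $\tau$, the state at time $T/2$ is therefore small enough for the quoted result to apply on $[T/2,T]$.\qed

\subsection{Absence of uniform bounds: Proof of Proposition \ref{nobound}}
Take $g\in C_c^\infty(\R^3)$ with $E(g)<0$, and let $g_m(x)=m^{1/2}g(mx)$. Suppose that the norms in the statement are bounded along a subsequence. The solutions $m^{-1/2}u^m(t/m^2,x/m)$ are then bounded in $L^\infty_t(\dot H^1\cap L^6)\cap L^4_tL^\infty_x$, and their initial data equal $g$ on $\{|x|<mR\}$. Their time derivatives are bounded in $L^\infty_tH^{-1}_{\rm loc}$. A further subsequence thus converges in $L^5_{\rm loc}(\R^3)$, locally uniformly in time.

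The limit $u$ solves \eqref{nls} on $\R\times\R^3$ in the sense of distributions, satisfies the same bounds, and has $u(0)=g$. Since $F(u)\in L^\infty_tL^{6/5}_x$, the endpoint Strichartz estimate \cite{KeTa} gives $u\in C(\R;L^2)$. Then $F(u)\in L^1_{\rm loc}(\R;H^1)$, so $u$ is a global strong $H^1$ solution. This is impossible, because $g$ has negative energy and finite variance \cite{Glassey,Caz}.\qed

\section{Comments and open questions}\label{Sec4}
We have shown that a scattering solution of \eqref{nls} is subject to no constraint on a bounded set at finitely many times, other than $H^1$ regularity. We add two comments.

\begin{itemize}
\item The number of impulses in Corollary \ref{control} is optimal. If one exterior impulse drove $u_0$ to zero, the unforced solution issued from $u_0$ would vanish on $B$ at some time in $[0,T]$. For $u_0=\epsilon e^{-|x|^2}$, this solution is $\epsilon e^{it\Delta}e^{-|x|^2}+O(\epsilon^5)$ in $H^1$. The free wave has no zeros, so this cannot happen for small $\epsilon>0$.

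\item The mechanism is nonlinear. In Step 1, an amplitude $\tau^{-1/5}$ acting during a time $\tau$ produces a quintic force with integral of order $1$, and a quartic potential with integral of order $\tau^{1/5}$. Step 2 keeps this ratio while making each beam small. The sign $\kappa$ plays no role.
\end{itemize}

The following questions remain open.

\begin{itemize}
\item[$(\mathcal A)$] \textbf{Size of the perturbation:} Our function $\psi$ has a large mass. Can Theorem \ref{kick} hold in the focusing case with $\psi$ small in $L^2$, or in $L^6$?

\item[$(\mathcal B)$] \textbf{Uniform cost:} Proposition \ref{nobound} uses data of negative energy. In the defocusing case, or below the ground state, can the two impulses be bounded in $H^1$ in terms of $R$, $T$ and bounds on the data?

\item[$(\mathcal C)$] \textbf{Other geometries:} On which unbounded sets can a scattering solution be prescribed at two times? Is there an analogue of Corollary \ref{control} i) on a compact manifold, where the beams cannot escape?
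\end{itemize}

\begin{thebibliography}{99}

\bibitem{BCCD} P. Braz e Silva, R. de A. Capistrano-Filho, J. D. do N. Carvalho and D. dos Santos Ferreira, \emph{Control of the Schr\"odinger equation in $\R^3$: The critical case}, arXiv:2404.07749.

\bibitem{CRZ} R. de A. Capistrano-Filho, L. Rosier and B.-Y. Zhang, \emph{Nonlinear Schr\"odinger equation in an exterior domain}, arXiv:2610.11968.

\bibitem{CDS} R. Carles, E. Dumas and C. Sparber, \emph{Multiphase weakly nonlinear geometric optics for Schr\"odinger equations}, SIAM J. Math. Anal. 42 (2010).

\bibitem{Caz} T. Cazenave, \emph{Semilinear Schr\"odinger Equations}, Courant Lecture Notes 10, AMS, 2003.

\bibitem{CaWe} T. Cazenave and F. B. Weissler, \emph{Rapidly decaying solutions of the nonlinear Schr\"odinger equation}, Comm. Math. Phys. 147 (1992).

\bibitem{Christ} M. Christ, \emph{Nonuniqueness of weak solutions of the nonlinear Schr\"odinger equation}, arXiv:math/0503366.

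\bibitem{ChKi} M. Christ and A. Kiselev, \emph{Maximal functions associated to filtrations}, J. Funct. Anal. 179 (2001).

\bibitem{CKSTT} J. Colliander, M. Keel, G. Staffilani, H. Takaoka and T. Tao, \emph{Global well-posedness and scattering for the energy-critical nonlinear Schr\"odinger equation in $\R^3$}, Ann. of Math. 167 (2008).

\bibitem{CoSa} P. Constantin and J.-C. Saut, \emph{Local smoothing properties of dispersive equations}, J. Amer. Math. Soc. 1 (1988).

\bibitem{DGL} B. Dehman, P. G\'erard and G. Lebeau, \emph{Stabilization and control for the nonlinear Schr\"odinger equation on a compact surface}, Math. Z. 254 (2006).

\bibitem{GaLB} L. Gagnon and K. Le Balc'h, \emph{Control of blow-up profiles for the mass-critical focusing nonlinear Schr\"odinger equation on bounded domains}, arXiv:2504.12901.

\bibitem{Glassey} R. T. Glassey, \emph{On the blowing up of solutions to the Cauchy problem for nonlinear Schr\"odinger equations}, J. Math. Phys. 18 (1977).

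\bibitem{KeTa} M. Keel and T. Tao, \emph{Endpoint Strichartz estimates}, Amer. J. Math. 120 (1998).

\bibitem{KeMe} C. E. Kenig and F. Merle, \emph{Global well-posedness, scattering and blow-up for the energy-critical, focusing, non-linear Schr\"odinger equation in the radial case}, Invent. Math. 166 (2006).

\bibitem{KPV} C. E. Kenig, G. Ponce and L. Vega, \emph{On unique continuation for nonlinear Schr\"odinger equations}, Comm. Pure Appl. Math. 56 (2003).

\bibitem{Laurent} C. Laurent, \emph{Global controllability and stabilization for the nonlinear Schr\"odinger equation on some compact manifolds of dimension 3}, SIAM J. Math. Anal. 42 (2010).

\bibitem{LiTa} W. Littman and S. Taylor, \emph{Smoothing evolution equations and boundary control theory}, J. Anal. Math. 59 (1992).

\bibitem{NiuXiang} J. Niu and S. Xiang, \emph{Small-time global controllability of NLS on torus with localized internal control}, arXiv:2612.33071.

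\bibitem{RoZh} L. Rosier and B.-Y. Zhang, \emph{Exact boundary controllability of the nonlinear Schr\"odinger equation}, J. Differential Equations 246 (2009).

\bibitem{Sary} A. Sarychev, \emph{Controllability of the cubic Schr\"odinger equation via a low-dimensional source term}, arXiv:1105.1728.

\bibitem{SuZhao} Q. Su and Z. Zhao, \emph{Scattering below the ground state for the three-dimensional focusing energy-critical NLS}, arXiv:2609.30228.

\bibitem{WWZ} G. Wang, M. Wang and Y. Zhang, \emph{Observability and unique continuation inequalities for the Schr\"odinger equation}, J. Eur. Math. Soc. 21 (2019).

\bibitem{WLH} M. Wang, Z. Li and S. Huang, \emph{Unique continuation inequalities for nonlinear Schr\"odinger equations based on uncertainty principles}, Indiana Univ. Math. J. 72 (2023).

\end{thebibliography}

\end{document}
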